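# Association et mélange dans les modèles de quantile conditionnel : un théorème de plongement et ses limites

Claude

*Autonomous unpublished manuscript*

# Association and mixing in conditional quantile models: an embedding theorem and its limits

**RÉSUMÉ.** Une suite stationnaire bornée, exponentiellement ψ-mélangeante ou fonction d'une chaîne de Harris géométriquement ergodique, est l'image lipschitzienne d'une suite associée à covariances exponentiellement décroissantes. Cet énoncé est faux pour le φ-mélange.

**ABSTRACT.** Conditional quantile estimators have been studied separately under mixing and under association. We relate the two hypotheses. A bounded stationary sequence that is exponentially ψ-mixing, or is a function of a geometrically ergodic Harris chain, is a termwise Lipschitz function of an associated sequence with exponentially decaying covariances. On a fixed cube, the associated sequence is an independent thinning of the original one and has the same conditional quantiles. The representation fails for exponential φ-mixing, whatever summable rate is prescribed for the covariances. We also show that, when the covariates are finite moving averages of lifetimes with support $[0,\infty)$, of order at least one and with nonnegative weights, and the errors are Gaussian, association forces a continuous regression function to be monotone.

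**MOTS-CLÉS.** Association, mélange, quantile conditionnel, inégalité de covariance.

**KEYWORDS.** Association, conditional quantile, covariance inequality, geometric ergodicity, mixing.

## Introduction

Reference curves and prediction intervals are often computed from dependent observations, and the theory behind them has two branches. One assumes a mixing condition, see [HONDA 2000] and [OULD-SAÏD et al. 2009]. The other assumes association, see [CAI and ROUSSAS 1997]. A family of random variables is associated, in the sense of [ESARY et al. 1967], if any two square-integrable nondecreasing functions of finitely many of them have a nonnegative covariance.

In the second branch, [ADJOUDJ and TATACHAK] obtain a uniform almost sure rate for a kernel conditional quantile estimator on a compact set. Their condition (H4) requires exponentially decaying covariances. They introduce association as an alternative to mixing, and in their simulations they choose an increasing regression function in order to keep the data associated. Both points raise one question: which data does a theorem proved under association really cover? We give three answers.

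- **It covers the usual time series models, with no positivity or monotonicity.** Let a bounded stationary sequence be exponentially ψ-mixing, or a function of a geometrically ergodic Harris chain. An explicit invertible randomization turns it into an associated sequence satisfying (H4), without changing its conditional quantiles (Theorem 1 and Corollary 1).
- **This inclusion stops at the next classical mixing condition.** For every prescribed summable rate of covariance decay, some finite-valued, exponentially φ-mixing sequence has no such representation (Theorem 2). The example satisfies the Lipschitz covariance inequality on which kernel estimation under association is based. It violates a finer inequality, proved in Proposition 2.
- **For a fixed design, association can be rigid.** For the covariates and errors simulated by Adjoudj and Tatachak, a continuous regression function gives associated data only if it is nondecreasing (Theorem 3). This is false for serially independent covariates with the same marginal law.

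It is known that neither association nor mixing implies the other, see [LOUHICHI 2000]. The closest earlier work introduces larger classes defined by covariance inequalities: [DOUKHAN and LOUHICHI 1999], [BULINSKI and SUQUET 2001] and [ARAB and OLIVEIRA 2017]. Lipschitz functions of associated sequences satisfy such inequalities, and our question is the converse one. For Gaussian sequences a representation follows easily from [PITT 1982], by adding a strongly correlated Gaussian sequence. We know of no earlier representation derived from a mixing condition. The use of wide independent noise to create an order relation appears, for stochastic dominance, in [POMATTO et al. 2020].

Section 1 fixes the notation. Section 2 states the assumptions and the main results. Section 3 treats the synthetic data models, and Section 4 contains the proofs.

## 1. Notation and construction

All sequences are strictly stationary and indexed by $\mathbb Z$. Lipschitz constants refer to the $\ell^1$ norm. The constant $C$ may differ between occurrences.

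For a square-integrable associated sequence $Z=(Z_i)$ of random vectors, let $S_i$ be the sum of the coordinates of $Z_i$, and put
$$\eta(j)=\operatorname{cov}(S_0,S_j),\qquad U(n)=\sum_{j\ge n}\eta(j).$$
Condition (H4) is equivalent to $\eta(j)=O(\theta^{|j|})$ for some $\theta<1$. A sequence is a *Lipschitz image* of $Z$ if it has the law of $(h(Z_i))$ for a Lipschitz map $h$.

A function $P$ *dominates* $p$ if $P+p$ and $P-p$ are nondecreasing. For functions of associated variables, if $P$ dominates $p$ and $Q$ dominates $q$, then
$$|\operatorname{cov}(p,q)|\le \operatorname{cov}(P,Q). \tag{1}$$
This inequality of [NEWMAN 1984] follows by expanding $\operatorname{cov}(P+p,Q\mp q)+\operatorname{cov}(P-p,Q\pm q)\ge0$. It yields the standard bound (see [BULINSKI and SHASHKIN 2007])
$$|\operatorname{cov}(f,g)|\le\sum_{i,j}\operatorname{Lip}_i(f)\operatorname{Lip}_j(g)\,\eta(i-j), \tag{2}$$
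where $\operatorname{Lip}_i$ is the Lipschitz constant in the $i$-th observation.

For a sequence $\xi$, the coefficient $\varphi(n)$ is the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over $A\in\sigma(\xi_i,i\le0)$ with $\mathbb P(A)>0$ and $B\in\sigma(\xi_i,i\ge n)$.

Now let $\xi$ take values in $E=[0,1]^D$, and put $\mathbf 1=(1,\dots,1)\in\mathbb R^D$. Let $T$ be the stationary solution of
$$T_i=\theta T_{i-1}+\varepsilon_i,\qquad 0<\theta<1,$$
where the $\varepsilon_i$ are i.i.d., independent of $\xi$, with Laplace density $e^{-|u|/\sigma}/(2\sigma)$. Define
$$Z_i=\xi_i+2\lfloor T_i\rfloor\mathbf 1. \tag{3}$$
Each coordinate of $\xi_i$ is the distance from the corresponding coordinate of $Z_i$ to $2\mathbb Z$. Thus $\xi$ is a Lipschitz image of $Z$.

We order $E\times\mathbb R$ by
$$(x,t)\preceq(x',t')\iff (x=x'\text{ and }t\le t')\ \text{ or }\ t+1\le t'.$$
The maps $t$, $x+t\mathbf 1$ and $x+2\lfloor t\rfloor\mathbf 1$ are nondecreasing for this order.

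Finally, for $1\le k\le N$ and $n\ge1$, put $I_{k,n}=\{k,\dots,k+n-1\}\cap\{1,\dots,N\}$. Bounded Borel functions $(\omega_n)_{n\ge1}$ on $E^N$ are *$k$-moduli* of $f:E^N\to\mathbb R$ if each $\omega_n$ does not depend on the coordinates in $I_{k,n}$ and
$$|f(x)-f(x')|\le\omega_n(x)\quad\text{whenever }x=x'\text{ outside }I_{k,n}.$$

## 2. Main results

### 2.1. Assumptions

**(A1)** There are $C_0<\infty$ and $\lambda\in(0,1)$ such that
$$\mathbb P(A\cap B)\ge(1-C_0\lambda^n)\,\mathbb P(A)\,\mathbb P(B)$$
for all $n\ge1$, $A\in\sigma(\xi_i,i\le0)$ and $B\in\sigma(\xi_i,i\ge n)$.

**(A2)** $\xi_i=H(M_i)$, where $H$ is Borel and $M$ is a stationary, aperiodic, positive Harris chain on a standard Borel space, with kernel $P$ and invariant law $\pi$. The chain is geometrically ergodic: $\|P^n(x,\cdot)-\pi\|_{TV}\le V(x)\rho^n$ for some $\rho<1$ and some $V$ that is finite $\pi$-a.e.

**(A3)** There are $A_0<\infty$, $\lambda\in(0,1)$ and a filtration $(\mathcal F_k)_{k\ge0}$, possibly on an enlarged space, with $\mathcal F_0$ trivial and $\xi_k$ measurable for $\mathcal F_k$, $k\geq1$, such that
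$$\operatorname{var}\big(\mathbb E[f\mid\mathcal F_k]\,\big|\,\mathcal F_{k-1}\big)^{1/2}\le A_0\sum_{n\ge1}\lambda^n\,\mathbb E[\omega_n\mid\mathcal F_{k-1}]$$
for all $1\le k\le N$, all bounded Borel $f$ on $E^N$ and all $k$-moduli of $f$. The functions are evaluated at $(\xi_1,\dots,\xi_N)$.

#### 2.1.1. Comments on the assumptions

Assumption (A1) is the lower half of exponential ψ-mixing, called ψ′-mixing in [BRADLEY 2005]. Every $m$-dependent sequence satisfies it. Assumption (A2) covers bounded functions of ARMA, GARCH, nonlinear autoregressive and hidden Markov models, whenever these are geometrically ergodic. Assumption (A3) is the consequence of (A1) and of (A2) that the proof uses.

None of the assumptions involves a sign or a monotonicity. Boundedness is harmless for quantiles, which commute with increasing changes of scale.

### 2.2. The embedding

**PROPOSITION 1–** *Assume (A3) and let $\theta\in(\lambda,1)$. If $\sigma$ exceeds a constant depending only on $A_0,\lambda,\theta$, then $\operatorname{cov}(F,G)\ge0$ for all $N$ and all bounded Borel functions $F,G$ of $(\xi_i,T_i)_{1\le i\le N}$ that are $\preceq$-nondecreasing in each argument.*

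**THEOREM 1–**

*(i) Let $\xi$ take values in $[0,1]^D$ and satisfy (A1) or (A2). For suitable $\theta$ and $\sigma$, the sequence (3) is associated and $\eta(j)=O(\theta^{|j|})$. Hence $\xi$ is a Lipschitz image of an associated sequence satisfying (H4). Under (A1), any $\theta\in(\lambda,1)$ is allowed, and $\sigma$ depends only on $C_0,\lambda,\theta$.*

*(ii) Conversely, let $M$ be a stationary, aperiodic, positive Harris chain on a standard Borel space. Suppose that, for every Borel $H$ with values in $[0,1]^2$, the sequence $(H(M_i))$ is a Lipschitz image of an associated sequence satisfying (H4). Then $M$ is geometrically ergodic.*

**COROLLARY 1–** *In Theorem 1(i), let $D=d+1$, $\xi_i=(\mathbf X_i^\circ,Y_i^\circ)$ and $Z_i=(\mathbf X_i,Y_i)$.*

*(i) The set $\{i:\mathbf X_i\in[0,1]^d\}$ has positive intensity and is independent of $\xi$, and $Z_i=\xi_i$ on this set. The two sequences have the same conditional distribution function and the same conditional quantiles on $[0,1]^d$.*

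*(ii) Consider a family of laws satisfying (A1) with common constants. For every $N$, any estimator of these quantiles based on one of the two samples yields a possibly randomized estimator based on the other, with the same error distribution under every law of the family.*

**REMARK 1–** Bounds on the densities of $\xi_0$ and $(\xi_0,\xi_j)$ pass to $Z$, whose laws are mixtures of translates. So association and (H4) do not restrict the shape of the conditional quantiles on the estimation window. Proposition 1 also shows that $\xi_i=(\xi_i+T_i\mathbf 1)-T_i\mathbf 1$ is a difference of two jointly associated sequences.

### 2.3. The limit of the embedding

The next inequality says that (2) essentially survives conditioning on a remote event.

**PROPOSITION 2–** *Let $Z$ be associated and square integrable, with $U(1)<\infty$. Let $\xi_i=h(Z_i)$ take finitely many values, with $h$ Lipschitz. There is a constant $C$ with the following property. Let $1\le n\le J$ and let $m\ge2J$ be even. Let $g\in[-1,1]$ be a function of $\xi_0$, let $f\in[-1,1]$ be a function of finitely many $\xi_j$ with $|j|\ge n$, and let $\chi\in[0,1]$ be a function of finitely many $\xi_j$ with $j\ge m$. Then*
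$$|\operatorname{cov}(g,\chi f)|\le C\left\{U(n)\,\mathbb E\chi+U(J)+J^{-1}+J^2U(m/2)\right\}.$$

**THEOREM 2–** *For every positive sequence $\delta_n\to0$ there is a stationary sequence $\xi$, taking at most twelve values, such that:*

*(i) $\varphi(n)\le9(2/3)^n$ for all $n\ge1$;*

*(ii) functions of $\xi$ satisfy (2) with $C(2/3)^{|i-j|}$ in place of $\eta(i-j)$;*

*(iii) $\xi$ is not a Lipschitz image of any square-integrable associated sequence, of any finite dimension, with $U(n)=O(\delta_n)$.*

**REMARK 2–** With $\delta_n=1/\log(n+1)$, one example excludes (H4) and every bound $\eta(j)=O(j^{-a})$, $a>1$. Exponential φ-mixing implies exponential β-, ρ- and α-mixing. Among the five classical conditions, ψ-mixing is therefore the only one whose exponential version guarantees the representation in Theorem 1(i). Theorem 2 concerns recovery of the whole sequence. We do not decide whether a thinning of every such sequence can be represented as in Corollary 1(i).

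## 3. The synthetic data models

Corollary 1 modifies the covariates outside the window. When their law is fixed, the answer can be quite different. Consider
$$X_i^c=\sum_{l=0}^qa_lW^c_{i-l}\quad(1\le c\le d),\qquad Y_i=R(\mathbf X_i)+e_i, \tag{4}$$
with $q\ge1$, all $a_l\ge0$ and $a_0a_q>0$. The $W_i^c$ are i.i.d. positive variables whose law has support $[0,\infty)$. The $e_i$ are i.i.d. nondegenerate Gaussian variables, independent of the $W_i^c$. Adjoudj and Tatachak simulate the case $q=1$, $a_0=a_1=1/2$, with inverse Gaussian $W_i^c$.

**THEOREM 3–** *Let $R$ be continuous on $(0,\infty)^d$. The sequence $(\mathbf X_i,Y_i)$ in (4) is associated if and only if $R$ is nondecreasing in each coordinate, that is, if and only if all its conditional quantile surfaces are.*

**REMARK 3–** Serial dependence is the cause. Let $d=1$, let the $X_i$ be i.i.d., and choose $[a,b]$ with
$$\mathbb P(a\le X\le b)^2\le4\,\mathbb P(X<a)\,\mathbb P(X>b).$$
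Suppose only that $R(x)\le R(x')$ whenever $x\le x'$ are not both in $[a,b]$. Two increasing events $A,B$ of $(X,R(X))$ are either nested, or both contain $\{X>b\}$ and both miss $\{X<a\}$. In either case
$$\operatorname{cov}(1_A,1_B)=\mathbb P(A\cap B)\mathbb P(A^c\cap B^c)-\mathbb P(A\setminus B)\mathbb P(B\setminus A)\ge0.$$
Thus $(X_i,R(X_i)+e_i)$ is associated, although $R$ may oscillate on $[a,b]$.

## 4. Auxiliary results and proofs

For a function $u$ on $\mathbb R$, put $\nabla u(e)=u(e+3)-u(e-3)$.

**LEMMA 1–** *If $\sigma\ge6$ and $u,v$ are bounded and nondecreasing, then*
$$\mathbb E[\nabla u(\varepsilon_1)\nabla v(\varepsilon_1)]\le\frac{33}{\sigma}\operatorname{cov}(u(\varepsilon_1),v(\varepsilon_1)).$$

### 4.1. Proof of Lemma 1

Both sides are bilinear and vanish on constants. So it suffices to take $u=1_{(a,\infty)}$ and $v=1_{(b,\infty)}$ with $a\le b$. The left side vanishes unless $b-a<6$. By symmetry we may assume $a+b\ge0$, so that $b\ge0$ and $a>-3$.

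The left side is at most $\mathbb P(|\varepsilon_1-b|\le3)\le3\sigma^{-1}e^{(3-b)/\sigma}$. The covariance equals $\mathbb P(\varepsilon_1\le a)\mathbb P(\varepsilon_1>b)\ge\frac14e^{-(3+b)/\sigma}$. The ratio is at most $12e^{6/\sigma}/\sigma\le33/\sigma$. □

### 4.2. Proof of Proposition 1

We reveal the variables one at a time, as in the usual proof of the inequality of [HARRIS 1960]. Revealing $\varepsilon_k$ contributes a nonnegative covariance. We show that it outweighs the contribution of $\mathcal F_k$, whatever the sign of the latter.

Take $T$ independent of the filtration. Put
$$\mathcal H_k=\mathcal F_k\vee\sigma(T_0,\varepsilon_1,\dots,\varepsilon_k),\qquad \mathcal H_k'=\mathcal H_{k-1}\vee\sigma(\varepsilon_k).$$
Orthogonality of martingale increments gives
$$\operatorname{cov}(F,G)=\operatorname{cov}\big(\mathbb E[F|T_0],\mathbb E[G|T_0]\big)+\sum_{k=1}^N\mathbb E[\mathscr I_k+\mathscr J_k], \tag{5}$$
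where
$$\mathscr I_k=\operatorname{cov}\big(\mathbb E[F|\mathcal H'_k],\mathbb E[G|\mathcal H'_k]\,\big|\,\mathcal H_{k-1}\big),\qquad \mathscr J_k=\operatorname{cov}\big(\mathbb E[F|\mathcal H_k],\mathbb E[G|\mathcal H_k]\,\big|\,\mathcal H'_k\big).$$
The first term in (5) is nonnegative, being a covariance of two nondecreasing functions of $T_0$.

Fix $k$ and freeze $T_0,\varepsilon_1,\dots,\varepsilon_{k-1}$. For $x\in E^N$ and $v\in\mathbb R^N$, let $f_e(x;v)$ be the mean of $F(x,T+v)$ over $\varepsilon_{k+1},\dots,\varepsilon_N$ when $\varepsilon_k=e$. Using a regular conditional law, put
$$\bar f(e)=\mathbb E[f_e(\xi;0)\mid\mathcal F_{k-1}],$$
and define $\bar g$ in the same way from $G$. Both functions are nondecreasing, and $\mathscr I_k$ is the covariance of $\bar f(\varepsilon_k)$ and $\bar g(\varepsilon_k)$ under the Laplace law.

Let $I=I_{k,n}$, and let $x^\circ$ be $x$ with its coordinates in $I$ replaced by $0$. By the definition of $\preceq$, the functions
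$$\omega_n(x)=f_e(x^\circ;1_I)-f_e(x^\circ;-1_I)$$
are $k$-moduli of $f_e(\cdot\,;0)$, and
$$\omega_n(x)\le f_e(x;2\cdot1_I)-f_e(x;-2\cdot1_I).$$

Put $b=(\theta^{j-k}1_{j\ge k})_{1\le j\le N}$ and $L=\lceil\theta^{-n}\rceil$. Then $L^{-1}1_I\le b$, so telescoping gives
$$\omega_n(x)\le\sum_{i=-2L}^{2L-1}\Big\{f_e\big(x;\tfrac iL1_I+b\big)-f_e\big(x;\tfrac iL1_I\big)\Big\}. \tag{6}$$

Adding $b$ to $T$ adds $1$ to $\varepsilon_k$. Adding $c1_I$ to $T$, with $|c|\le2$, adds $c$ to $\varepsilon_k$ and shifts the later innovations by a vector of $\ell^1$ norm at most $2n$. This shift multiplies their joint density by at most $e^{2n/\sigma}$. Since $F(x,\cdot+b)-F(x,\cdot)\ge0$, the term of (6) with $c=i/L$ is at most
$$e^{2n/\sigma}\{f_{e+c+1}(x;0)-f_{e+c}(x;0)\}\le e^{2n/\sigma}\{f_{e+3}(x;0)-f_{e-3}(x;0)\}.$$
There are $4L\le8\theta^{-n}$ terms. Hence
$$\mathbb E[\omega_n\mid\mathcal F_{k-1}]\le8\theta^{-n}e^{2n/\sigma}\,\nabla\bar f(e).$$

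Choose $\sigma_0\ge6$ with $\lambda e^{2/\sigma_0}<\theta$, and put $B=8A_0\sum_{n\ge1}(\lambda e^{2/\sigma_0}/\theta)^n$. For $\sigma\ge\sigma_0$, (A3) and the conditional Cauchy–Schwarz inequality give
$$|\mathscr J_k|\le B^2\,\nabla\bar f(\varepsilon_k)\,\nabla\bar g(\varepsilon_k).$$
By Lemma 1, $\mathbb E|\mathscr J_k|\le33B^2\sigma^{-1}\,\mathbb E\mathscr I_k$. Every summand in (5) is therefore nonnegative when $\sigma\ge\max(\sigma_0,33B^2)$. □

The next two lemmas use the following fact, which is immediate by disintegration. If two finite measures $\mu_1,\mu_2$ on $E^N$ have the same marginal outside $I_{k,n}$, then
$$|\mu_1f-\mu_2f|\le\mu_1\omega_n. \tag{7}$$

**LEMMA 2–** *(A1) implies (A3), with the same $\lambda$ and with $A_0$ depending only on $C_0$ and $\lambda$.*

### 4.3. Proof of Lemma 2

Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and freeze $\xi_1,\dots,\xi_{k-1}$. Let $\mu$, $\bar\mu$ and $\gamma$ be the laws of $(\xi_k,\dots,\xi_N)$ given $\mathcal F_k$, given $\mathcal F_{k-1}$, and unconditionally.

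Choose $n_0\ge1$ with $C_0\lambda^{n_0}\le1/2$. Put $w_{n_0-1}=1$ and $w_n=C_0\lambda^n$ for $n\ge n_0$. For $n\ge n_0$, (A1) shows that $\mu$ and $\bar\mu$ are both at least $(1-w_n)\gamma$ on the coordinates $j\ge k+n$.

We decompose $\mu$ as in the maximal coupling of [GOLDSTEIN 1979]. We claim that $\mu=\sum_{n\ge n_0}\mu_n$, where $\mu_n\geq 0$ has marginal $(w_{n-1}-w_n)\gamma$ on the coordinates $j\ge k+n$.

Suppose the earlier pieces have been removed. On these coordinates the remainder has marginal
$$\mu-(1-w_{n-1})\gamma\ \ge\ (w_{n-1}-w_n)\gamma.$$
Define $\mu_n$ by multiplying the remainder by the density of the right side with respect to the left side. This density is at most one. The mass left over is $w_n\to0$, which proves the claim.

Now (7) and $\gamma\omega_n\le2\bar\mu\omega_n$ give
$$|\mu f-\gamma f|\le\sum_{n\ge n_0}(w_{n-1}-w_n)\,\gamma\omega_n\le2\sum_{n\ge n_0}w_{n-1}\,\bar\mu\omega_n.$$
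Since $\gamma f$ is $\mathcal F_{k-1}$-measurable, this bounds the conditional standard deviation of $\mu f=\mathbb E[f\mid\mathcal F_k]$. □

**LEMMA 3–** *(A2) implies (A3).*

### 4.4. Proof of Lemma 3

We use two results from [MEYN and TWEEDIE 1993].

- *Small sets (Section 5.2).* There are $\ell\ge1$, $\delta>0$, a set $K$ with $\pi(K)>0$ and a probability $\nu$ such that $P^\ell(x,\cdot)\ge\delta1_K(x)\nu$.
- *Kendall's theorem (Theorem 15.1.1).* If a renewal sequence converges exponentially fast to a positive limit, then its increment law has an exponential tail.

Note that $\delta\pi(K)\nu\le\pi$. After restricting $\nu$, renormalizing it and reducing $\delta$, we may assume that $V$ is $\nu$-essentially bounded.

**Cuts.** We use the splitting of [NUMMELIN 1984]. Given the chain, declare each $a\in\ell\mathbb Z$ a *cut*, independently, with probability
$$\delta1_K(M_a)\,\frac{d\nu}{dP^\ell(M_a,\cdot)}(M_{a+\ell}).$$
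Let $\mathcal A_a$ be generated by the states and cuts up to time $a$. Given $\mathcal A_a$, when $a$ is a cut, the states and cuts from time $a+\ell$ on have a fixed law $Q$, namely that of the chain started from $\nu$.

The cuts thus form a renewal process on $\ell\mathbb Z$, with renewal sequence
$$u_0=1,\qquad u_j=\delta\,\nu P^{\ell(j-1)}(K)\quad(j\ge1).$$
By (A2),
$$u_j\to u_\infty=\delta\pi(K)>0\quad\text{exponentially fast.} \tag{8}$$
From now on we use geometric ergodicity only through (8). The constant $\rho<1$ may be increased as needed.

**The filtration.** Let $\tau_k$ be the first cut at or after $k$, and let $\mathcal F_k=\mathcal A_{\tau_k}$ for $k\ge1$. If $k\ge2$ and $k-1$ is not a cut, then $\tau_k=\tau_{k-1}$ and there is nothing to prove.

So assume that $k=1$ or that $k-1$ is a cut. For multiples $b\ge k$ of $\ell$, the probability
$$v_b=\mathbb P(b\text{ is a cut}\mid\mathcal F_{k-1})$$
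equals $u_\infty$ in the first case and $u_{(b-k+1)/\ell}$ in the second. By (8), each $v_b$ is either zero or at least a fixed $c>0$. By Kendall's theorem,
$$\mathbb P(\tau_k-k=l\mid\mathcal F_{k-1})\le C\rho^l. \tag{9}$$

**A common cut.** Suppose $\tau_k=a$. Draw two independent trajectories, one from the conditional law given $\mathcal F_k$ and one from the conditional law given $\mathcal F_{k-1}$. Let $\kappa$ be their first common cut at or after $a$. Decomposing according to $\kappa$ gives
$$u_jv_{a+j\ell}=\sum_{i=0}^j\mathbb P(\kappa=a+i\ell)\,u_{j-i}^2.$$

The sequence $(u_j^2)$ is itself a renewal sequence. Let $t_j$ be the probability that its increment exceeds $j$. Then $(1-z)\sum_jt_jz^j=1/\sum_ju_j^2z^j$, so
$$\sum_i\mathbb P(\kappa=a+i\ell)z^i=\Big((1-z)\sum_ju_jv_{a+j\ell}z^j\Big)\Big(\sum_jt_jz^j\Big).$$
The coefficients of the first factor decay exponentially by (8), uniformly in $a$ and $k$. Those of the second do so by Kendall's theorem. Since $u_\infty>0$, letting $z\uparrow1$ shows that $\kappa$ is finite almost surely. Thus
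$$\mathbb P(\kappa=b)\le C\rho^{b-a}. \tag{10}$$

**The bound.** The two trajectories share $\xi_1,\dots,\xi_{k-1}$. Given $\kappa=b$, both have law $Q$ from time $b+\ell$ on. Put $n=b+\ell-k$, and let $Q\omega_n$ be the mean of $\omega_n$ under this law. By (7),
$$\big|\mathbb E[f|\mathcal F_k]-\mathbb E[f|\mathcal F_{k-1}]\big|\le\sum_b\mathbb P(\kappa=b)\,Q\omega_{b+\ell-k}.$$
We have $\mathbb E[\omega_n\mid\mathcal F_{k-1}]\ge v_b\,Q\omega_n$, and $v_b\ge c$ whenever $\mathbb P(\kappa=b)>0$. With $L=\tau_k-k$, (10) therefore bounds the last sum by
$$C\sum_{n\ge1}\rho^{n-L}1_{L\le n}\,\mathbb E[\omega_n\mid\mathcal F_{k-1}].$$
By (9), $\mathbb E[\rho^{2(n-L)}1_{L\le n}\mid\mathcal F_{k-1}]\le C\rho^n$. Minkowski's inequality now gives (A3) with $\lambda=\sqrt\rho$. □

### 4.5. Proof of Theorem 1 and Corollary 1

**Theorem 1(i).** Lemmas 2 and 3 and Proposition 1 show that $Z$ is associated.

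The function $u\mapsto\mathbb E\lfloor u+\varepsilon_1\rfloor$ is Lipschitz, because its derivative is the sum of the Laplace density over a translate of $\mathbb Z$. So for $j\ge1$, $\mathbb E[\lfloor T_j\rfloor\mid T_0]$ is a $C\theta^j$-Lipschitz function of $T_0$. Hence
$$\operatorname{cov}(\lfloor T_0\rfloor,\lfloor T_j\rfloor)\le C\theta^j.$$
For the order $\preceq$, the function $\lfloor t\rfloor$ dominates each coordinate of $x$. The argument for (1) then bounds the covariances between coordinates of $\xi_0$ and $\xi_j$ by the same quantity. Thus $\eta(j)=O(\theta^{|j|})$.

**Theorem 1(ii).** Take any minorization as in Section 4.4, and let
$$H=\big(\delta\pi(K)\,d\nu/d\pi,\ 1_K\big).$$
We have
$$u_j-u_\infty=\delta\operatorname{cov}\Big(\frac{d\nu}{d\pi}(M_0),\,1_K(M_{\ell(j-1)})\Big).$$
So (2) and (H4) imply (8), and therefore (9) and (10).

For $\rho_1\in(\rho,1)$, the function $V(x)=\mathbb E_x\rho_1^{-\tau_0}$ is $\pi$-integrable. Compare the chain started from $x$ with an independent stationary copy. They have the same law from time $\kappa+\ell$ on. By (10),
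$$\|P^n(x,\cdot)-\pi\|_{TV}\le C\,\mathbb P(\kappa+\ell>n)\le CV(x)\rho_1^n.$$

**Corollary 1.** We have $\mathbf X_i\in[0,1]^d$ exactly when $\lfloor T_i\rfloor=0$. This event has positive probability, and $T$ is independent of $\xi$, which proves (i).

For (ii), the same law of $T$ serves for the whole family. One sample is obtained from the other by simulating $T$ and applying (3), and is recovered by taking distances to $2\mathbb Z$. □

### 4.6. Proof of Proposition 2

Points sent by $h$ to different values of $\xi_0$ are at distance bounded below. Hence $f,g,\chi$ are Lipschitz functions of the $Z_j$, with a constant depending only on $h$ and the set of values. Extend them to the whole space, keeping the same arguments, constant and ranges. After rescaling $Z$, we may assume that they are 1-Lipschitz.

Clip the coordinates of $Z_j$, $|j|\le J$, to $[-J,J]$. By Chebyshev's inequality this changes $\operatorname{cov}(g,\chi f)$ by at most $C/J$. It leaves $\chi$ unchanged and preserves association. By (1), it increases no covariance between coordinates. We keep the notation $S_j$ for the clipped variables.

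Put
$$V=\sum_{n\le|j|\le J}S_j,\qquad V'=\sum_{|j|>J}S_j,\qquad W=\sum_{j\ge m}S_j,$$
where the last two sums run over the finitely many arguments of $f$ and $\chi$. Then $|S_0|\le CJ$ and $\|V\|_\infty\le CJ^2$, the supremum being taken over the clipped range.

The function
$$\chi V+V'+(\|V\|_\infty+1)W$$
dominates $\chi f$. Indeed, in a coordinate with $|j|\le J$, the factor $\chi\ge0$ is constant and $V\pm f$ is nondecreasing. In any other coordinate, the last two terms compensate for the changes of $f$ and $\chi$.

Since $S_0$ dominates $g$, (1) gives
$$|\operatorname{cov}(g,\chi f)|\le\operatorname{cov}(S_0,\chi V)+2U(J)+CJ^2U(m).$$
Moreover,
$$\operatorname{cov}(S_0,\chi V)=\mathbb E\chi\,\operatorname{cov}(S_0,V)+\operatorname{cov}\big((S_0-\mathbb ES_0)V,\chi\big).$$
The first term is at most $2U(n)\,\mathbb E\chi$. In the second, the two functions are dominated by $CJ^2S_0+CJV$ and by $W$. So this term is at most $CJ^2U(m-J)\le CJ^2U(m/2)$. □

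### 4.7. Proof of Theorem 2

The example consists of fair signs together with rare, long parity checks. Coding constructions are a familiar source of examples in mixing theory, see [BURTON et al. 1996].

**Construction.** For $r\ge1$, choose $J_r\ge r$ and then a multiple $m_r\ge8J_r$ of $8$ such that
$$\delta_{J_r}+J_r^{-1}+J_r^2\delta_{m_r/8}\le16^{-r-1}/r. \tag{11}$$

Given $\Lambda_r\subset\{1,\dots,m_r\}$, call $l\in\Lambda_r$ *isolated* if $l>m_r/2$ and all other elements of $\Lambda_r$ are at distance at least $r$ from $l$. If $\Lambda_r$ is uniformly random, each $l\in(m_r/2,m_r]$ is an isolated element with probability at least $2\cdot4^{-r}$. These events are $2r$-dependent. By Chebyshev's inequality, we may take $m_r$ so large that
$$\Lambda_r\text{ has at least }4^{-r}m_r/2\text{ isolated elements} \tag{12}$$
with probability at least $1-2^{-r-2}$. The sets $\Lambda_r$ will be fixed below. Put $p_r=2^{-r-1}/m_r$.

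Take fair signs $s_i$, fair bits $y_i$ and uniform variables $\zeta_i$ on $[0,1]$, all independent. Site $i$ has *type* $r$ if $y_i=\dots=y_{i-r+1}=1$ and $y_{i-r}=0$. A site of type $r\ge1$ is *marked* if $\zeta_i\le p_r$. Define
$$v_i=\begin{cases}\prod_{l\in\Lambda_r}s_{i-l}&\text{if $i$ is marked and has type }r,\\ 0&\text{if $i$ is not marked,}\end{cases}\qquad\xi_i=(s_i,y_i,v_i).$$

**Proof of (i).** Fix $t\ge1$. The *past* is $(s_i,y_i,\zeta_i)_{i\le0}$, which determines $(\xi_i)_{i\le0}$. It is independent of $\Gamma=(y_i,\zeta_i)_{i\ge1}$.

Except with probability $2^{-t}$, one of $y_1,\dots,y_t$ vanishes. In that case $\Gamma$ determines the types and marks of all sites $i\ge t$. To a marked site $i\ge t$ of type $r$, attach the vector
$$c_i=(1_{i-j\in\Lambda_r})_{1\le j\le t-1}\in\mathbb F_2^{t-1}.$$
Call $i$ *old* if $i\le m_r$. Only the products at old sites involve past signs. Call $\Gamma$ *good* if one of $y_1,\dots,y_t$ vanishes and no old $c_i$ lies in the span of the vectors of the other marked sites.

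Let $\Gamma$ be good. There are then at most $t-1$ old sites. For each of them, linear algebra gives a set of signs among $s_1,\dots,s_{t-1}$ whose reversal changes that $v_i$ and no other $v_{i'}$ with $i'\ge t$. Such reversals preserve the law of the signs, and they can undo the effect of any change of the past. So the conditional law of $(\xi_i)_{i\ge t}$, given $\Gamma$ and the past, does not depend on the past. Consequently
$$\varphi(t)\le2^{-t}+b_t,$$
where $b_t$ is the probability that one of $y_1,\dots,y_t$ vanishes but the span condition fails.

If the span condition fails, some finite collection of marked sites contains an old site and satisfies $\sum c_i=0$. We may assume that each member $i$, of type $r$, has $t\le i<t+m_r$, since otherwise $c_i=0$. A prescribed collection of pairs $(i,r)$ is realized with probability at most $\prod p_r$. The sum of these products over all nonempty collections is at most
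$$\exp\Big(\sum_rm_rp_r\Big)-1=e^{1/2}-1<2/3.$$

Now choose the $\Lambda_r$ independently and uniformly at random. Fix a collection with an old site of type $r$, and let $i_0$ be its smallest site of that type. Then $t\le i_0\le m_r$.

The $j$-th coordinate of $\sum c_i$ contains the fair bit $1_{i_0-j\in\Lambda_r}$. Its other terms, and the coordinates $1,\dots,j-1$, involve only bits of $\Lambda_r$ with larger index and bits of other types. Hence $\sum c_i=0$ with probability $2^{1-t}$.

The mean of $b_t$ over the choice of the sets is therefore at most $\frac43\,2^{-t}$. So the mean of $\sum_t(3/2)^tb_t$ is at most $4$, and this sum is at most $8$ with probability at least $1/2$. Condition (12) holds for all $r$ with probability at least $3/4$. Fix sets with both properties. Then $\varphi(t)\le9(2/3)^t$.

**Proof of (ii).** This is the standard martingale argument for uniformly mixing sequences, see [RIO 2000]. Let $f$ be a function of $\xi_1,\dots,\xi_N$, and let $\Delta_kf$ be its $k$-th martingale increment.

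Replace $\xi_k,\xi_{k+1},\dots,\xi_N$ successively by a fixed value. This writes $f$ as a function of $(\xi_i)_{i<k}$ plus $\sum_{j\ge k}d_j$, where $|d_j|\le C\operatorname{Lip}_j(f)$ and $d_j$ does not involve $\xi_k,\dots,\xi_{j-1}$. By (i),
$$|\Delta_kf|\le C\sum_{j\ge k}(2/3)^{j-k}\operatorname{Lip}_j(f).$$
Inserting this into $\operatorname{cov}(f,g)=\sum_k\mathbb E[\Delta_kf\,\Delta_kg]$ gives (ii).

**Proof of (iii).** Fix $r$. Let $\chi$ be the indicator that some isolated $l\in\Lambda_r$ is a marked site of type $r$. It is a function of the $\xi_j$ with $m_r/4\le j\le m_r$, and it is independent of the signs.

Let $N_r$ be the number of isolated elements. By (12),
$$4^{-r}2^{-r-2}\le N_rp_r\le2^{-r-1}.$$
Bonferroni's inequality gives
$$\mathbb E\chi\ge2^{-r-1}N_rp_r-\tfrac12(N_rp_r)^2\ge16^{-r-1}. \tag{13}$$

When $\chi=1$, let $l$ be the smallest such site and put
$$f=v_l\prod_{l'\in\Lambda_r\setminus\{l\}}s_{l-l'}.$$
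Put $f=0$ otherwise. Because $l$ is isolated, $f$ is a function of finitely many $\xi_j$ with $|j|\ge r$. By construction $\chi f=\chi s_0$, so
$$\operatorname{cov}(s_0,\chi f)=\mathbb E\chi.$$

Suppose that $\xi$ were a Lipschitz image of an associated sequence with $U(n)=O(\delta_n)$. Apply Proposition 2 with $g=s_0$, $n=r$, $J=J_r$ and $m=m_r/4$. By (11) and (13),
$$\mathbb E\chi\le C(\delta_r+1/r)\,\mathbb E\chi,$$
with $C$ independent of $r$. This is impossible for large $r$. □

### 4.8. Proof of Theorem 3

If $R$ is nondecreasing, the observations are nondecreasing functions of independent variables. They are therefore associated, by [ESARY et al. 1967].

Conversely, assume association. Suppose that $R(\mathbf x')<\beta<\alpha<R(\mathbf x)$, where $\mathbf x'$ is obtained from $\mathbf x$ by adding $t>0$ to its $c$-th coordinate. Consider the vector
$$\mathbf A=\big(X^c_{-2q},\dots,X^c_{-1},\ (X_0^{c'})_{c'\ne c}\big).$$
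It is independent of $(W_0^c,\dots,W_q^c,e_0)$, and hence of $X_q^c$.

For a box event $B=\{\mathbf u\le\mathbf A\le\mathbf v\}$, put $B'=\{\mathbf A\ge\mathbf u\}\setminus B$. The events $B'\cup(B\cap\{Y_0\ge y\})$ and $\{X_q^c\ge\delta\}$ are increasing, so their covariance is nonnegative. Since $B$ and $B'$ are independent of $X_q^c$, this says that
$$\mathbb P(B,\ Y_0<y,\ X_q^c<\delta)\ge\mathbb P(B,\ Y_0<y)\,\mathbb P(X_q^c<\delta). \tag{14}$$

Choose the box defined by
$$0\le X_j^c\le\delta\quad(-2q\le j<-q),\qquad |X^c_{l-q}-a_lx_c/a_q|\le\delta\quad(0\le l<q),$$
together with $|X_0^{c'}-x_{c'}|\le\delta$ for $c'\ne c$. The support assumption gives $\mathbb P(B)>0$.

On $B$, positivity forces $W_j^c=O(\delta)$ for $-2q\le j<-q$. Solving (4) recursively then gives $W^c_{-q}=x_c/a_q+O(\delta)$ and $W_j^c=O(\delta)$ for $-q<j<0$. Thus
$$X_0^c=x_c+a_0W_0^c+O(\delta)\quad\text{on }B.$$

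Fix $\delta$ small. If $X_q^c<\delta$, then $W_0^c<\delta/a_q$, so $R(\mathbf X_0)>\alpha$ on $B$ by continuity. If instead $|a_0W_0^c-t|<\delta$, then $R(\mathbf X_0)<\beta$ on $B$. Hence (14) implies, for every $y$,
$$\mathbb P(e_0<y-\alpha)\ge\mathbb P(B)\,\mathbb P(|a_0W_0^c-t|<\delta)\,\mathbb P(X_q^c<\delta)\,\mathbb P(e_0<y-\beta).$$
The first three factors on the right are positive and do not depend on $y$. For Gaussian errors, $\mathbb P(e_0<y-\alpha)/\mathbb P(e_0<y-\beta)\to0$ as $y\to-\infty$. This contradiction shows that $R$ is nondecreasing. □

## Bibliography

ADJOUDJ L., TATACHAK A., *Some properties of a kernel conditional quantile estimator for associated data.*

ARAB I., OLIVEIRA P.E., Asymptotic results for certain weak dependent random variables. arXiv:1702.01092 (2017).

BRADLEY R.C., Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* 2 (2005): 107–144.

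BULINSKI A., SHASHKIN A., *Limit Theorems for Associated Random Fields and Related Systems.* World Scientific, 2007.

BULINSKI A., SUQUET C., Normal approximation for quasi-associated random fields. *Statist. Probab. Lett.* 54 (2001): 215–226.

BURTON R., DENKER M., SMORODINSKY M., Finite state bilaterally deterministic strongly mixing processes. *Israel J. Math.* 95 (1996): 115–133.

CAI Z., ROUSSAS G.G., Smooth estimate of quantiles under association. *Statist. Probab. Lett.* 36 (1997): 275–287.

DOUKHAN P., LOUHICHI S., A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84 (1999): 313–342.

ESARY J., PROSCHAN F., WALKUP D., Association of random variables, with applications. *Ann. Math. Statist.* 38 (1967): 1466–1474.

GOLDSTEIN S., Maximal coupling. *Z. Wahrsch. Verw. Gebiete* 46 (1979): 193–204.

HARRIS T.E., A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960): 13–20.

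HONDA T., Nonparametric estimation of a conditional quantile for α-mixing processes. *Ann. Inst. Statist. Math.* 52 (2000): 459–470.

LOUHICHI S., Weak convergence for empirical processes of associated sequences. *Ann. Inst. H. Poincaré Probab. Statist.* 36 (2000): 547–567.

MEYN S.P., TWEEDIE R.L., *Markov Chains and Stochastic Stability.* Springer, 1993.

NEWMAN C.M., Asymptotic independence and limit theorems for positively and negatively dependent random variables. *IMS Lecture Notes Monogr. Ser.* 5 (1984): 127–140.

NUMMELIN E., *General Irreducible Markov Chains and Non-negative Operators.* Cambridge University Press, 1984.

OULD-SAÏD E., YAHIA D., NECIR A., A strong uniform convergence rate of a kernel conditional quantile estimator under random left-truncation and dependent data. *Electron. J. Stat.* 3 (2009): 426–445.

PITT L.D., Positively correlated normal variables are associated. *Ann. Probab.* 10 (1982): 496–499.

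POMATTO L., STRACK P., TAMUZ O., Stochastic dominance under independent noise. *J. Polit. Econ.* 128 (2020): 1877–1900.

RIO E., Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris Sér. I* 330 (2000): 905–908.
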